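# Actuator Scheduling by Reference Tracking: A Counterexample and a Short Proof of Corrected Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter revisits finite-horizon linear-quadratic actuator scheduling with one active actuator per step. Jiao, Maity, Baras and Hirche round a semidefinite relaxation by tracking its Riccati trajectory in Frobenius norm, and their main theorem bounds the resulting loss. We show that this theorem is false as stated. On a family with two states, two time-varying actuators and two steps, the loss exceeds 0.24 while the claimed bound tends to zero. We then prove two corrected versions from one matrix identity and one scalar recursion. The original bound holds if the algorithm penalizes only the positive part of the tracking error. For the unmodified algorithm, it holds after one factor in its growth rate is replaced by a factor evaluated along the algorithm's own trajectory. In both versions, one of the two sums in the bound can be deleted.

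## I. Introduction

When the actuators of a networked control system share a communication channel, a schedule must decide which of them acts at each step. Guarantees are available for controllability metrics [3] and for greedy scheduling under a quadratic cost [4]. Another approach is to solve a convex relaxation and round its solution. Maity, Hartman and Baras [2] proposed to round sensor schedules by tracking the relaxed Riccati trajectory. Jiao, Maity, Baras and Hirche [1] adapted this method to actuators. Their main result, [1, Theorem 7], is an explicit suboptimality bound, and the guarantee is reported in the recent survey [5, Sec. 9.5].

The proof in [1] uses concavity of the Riccati map to bound the norm of the tracking error. Concavity, however, bounds that error only from above in the semidefinite order. This gap cannot be filled, because the theorem itself fails. We therefore do not prove it as printed, and we give short proofs of two statements that each change one of its ingredients. We know of no earlier counterexample or correction.

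This letter makes three contributions.

(i) We prove the bound of [1], without its second sum, for a one-sided tracking rule. The same argument covers the original rule with a corrected growth rate (Theorem 3).

(ii) We give two sufficient conditions under which the original bound holds for the original rule (Corollary 5).

(iii) We show that in general the original bound fails for the original rule, even up to a constant factor (Theorem 6).

The comparison with the optimal actuator at each step, and the resulting geometric recursion, are taken from [1], [2]. The Riccati identities that we use are classical; see Del Moral and Horton [6, Sec. 2]. We derive them in three lines, and they replace the concavity and derivative lemmas that [1] takes from [7], [8]. No lemma of [1] is assumed.

Section II sets up the problem and Section III proves the corrected bounds. Section IV discusses when the original bound survives, Section V gives the counterexample, and Section VI concludes.

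***Notation:*** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. For symmetric $X$, let
$$|X|_+ := \min\{\|Z\|_F : Z=Z^\top,\ Z\succeq X\}.$$
This is the Euclidean norm of the positive eigenvalues of $X$. Indeed, in an eigenbasis of $X$ every admissible $Z$ has $Z_{jj}\ge X_{jj}$, and the diagonal matrix with entries $\max(X_{jj},0)$ is admissible. Clearly $|X|_+\le\|X\|_F$.

## II. Problem Formulation

A schedule $\sigma:\{0,\dots,T-1\}\to\{1,\dots,N\}$ determines the system
$$x_{t+1}=A_tx_t+B_t(\sigma(t))u_t+w_t,\qquad x_t\in\mathbb R^n.$$
The state is measured exactly. The vectors $x_0\sim\mathcal N(0,W_{-1})$ and $w_t\sim\mathcal N(0,W_t)$ are independent, and the cost is
$$\mathbb E\Big[x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_t(\sigma(t))u_t\big)\Big],\qquad Q_t,\,R_t(j)\succ0 .$$

Put $V_t(j)=B_t(j)R_t(j)^{-1}B_t(j)^\top$. For $M\succ0$, define
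$$g_t(j,M)=(M^{-1}+V_t(j))^{-1},\qquad h_t(M)=A_t^\top MA_t+Q_t,$$
$$H_t(j,M)=g_t(j,M)M^{-1}=(I+MV_t(j))^{-1}.$$
By the Woodbury identity, these are the maps with the same names in [1]. The Riccati recursion is
$$K_T(\sigma)=Q_T,\quad K_{t|t+1}(\sigma)=g_t(\sigma(t),K_{t+1}(\sigma)),\quad K_t(\sigma)=h_t(K_{t|t+1}(\sigma)).\tag{1}$$
Under optimal feedback, the cost of $\sigma$ is
$$J(\sigma)=\sum_{t=0}^{T}\operatorname{tr}(K_t(\sigma)W_{t-1})=r+\sum_{t=0}^{T-1}\operatorname{tr}(K_{t|t+1}(\sigma)\bar W_{t-1}),\tag{2}$$
where $\bar W_{t-1}=A_tW_{t-1}A_t^\top$ and $r=\sum_{t=0}^T\operatorname{tr}(Q_tW_{t-1})$.

**Problem 1 (Scheduling).** Find a schedule $\sigma^*$ that minimizes $J$.

## III. Reference Tracking with Suboptimality Guarantees

A *fractional schedule* $\theta$ assigns a probability vector $(\theta_t^1,\dots,\theta_t^N)$ to each step. We extend (1) and (2) to $\theta$ by using $V_t(\theta)=\sum_i\theta_t^iV_t(i)$ in place of $V_t(\sigma(t))$. The relaxation [1, Problem 4] is the following semidefinite program.

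**Problem 2 (Relaxation).** Minimize $\sum_{t=0}^{T-1}\operatorname{tr}(K_{t|t+1}\bar W_{t-1})$ over fractional schedules $\theta$ and symmetric matrices $K_{t|t+1},P_{t|t+1},P_t$, subject to $P_T=Q_T^{-1}$, $P_{t|t+1}=P_{t+1}+V_t(\theta)$, and
$$\begin{bmatrix}K_{t|t+1}&I\\ I&P_{t|t+1}\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}Q_t^{-1}-P_t&Q_t^{-1}A_t^\top\\ A_tQ_t^{-1}&P_{t|t+1}+A_tQ_t^{-1}A_t^\top\end{bmatrix}\succeq0 .$$

The next lemma identifies its solutions. It is the monotonicity argument of [1, Theorem 1] and [2, Theorem 1], included for completeness.

**Lemma 1.** *The optimal weights $\theta^*$ of Problem 2 are exactly the minimizers of $J$ over fractional schedules. In particular, $J(\theta^*)\le J(\sigma^*)$. The matrices $K_{t|t+1}(\theta^*)$ belong to a solution. If every $\bar W_{t-1}\succ0$, they belong to every solution with weights $\theta^*$.*

*Proof.* By Schur complements and the Woodbury identity, the two matrix inequalities say that
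$$P_{t|t+1}\succ0,\qquad K_{t|t+1}\succeq P_{t|t+1}^{-1},\qquad P_t\preceq h_t(P_{t|t+1}^{-1})^{-1}.$$
The trajectory (1) of $\theta$ and its inverses satisfy the last two with equality, so they are feasible. At any feasible point, $P_{t+1}\preceq K_{t+1}(\theta)^{-1}$ implies
$$K_{t|t+1}\succeq P_{t|t+1}^{-1}\succeq K_{t|t+1}(\theta),$$
and hence $P_t\preceq K_t(\theta)^{-1}$. Backward induction gives $K_{t|t+1}\succeq K_{t|t+1}(\theta)$ for all $t$. Taking traces against $\bar W_{t-1}\succeq 0$ proves the lemma. ∎

As in [1], the reference trajectory is $K^o_{t|t+1}=K_{t|t+1}(\theta^*)$, and we write $K_t^o=K_t(\theta^*)$.

### A. Tracking Algorithms

**Algorithm 1.** Start from $K_T(\sigma)=Q_T$. For $t=T-1,\dots,0$, choose
$$\sigma(t)\in\arg\min_i\ d\big(g_t(i,K_{t+1}(\sigma))-K^o_{t|t+1}\big)\tag{3}$$
and update by (1). Ties may be broken arbitrarily.

The *Frobenius rule* $d=\|\cdot\|_F$ is the algorithm of [1]. We also consider the *one-sided rule* $d=|\cdot|_+$, which needs one symmetric eigenvalue computation per candidate.

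### B. Suboptimality Guarantees

For the output $\sigma$ and an optimal schedule $\sigma^*$, define
$$C_t=g_t(\sigma^*(t),K^o_{t+1})-K^o_{t|t+1},\qquad \beta_t=\|C_t\|_F,$$
$$\delta_t=\|K_{t|t+1}(\sigma^*)-K^o_{t|t+1}\|_F,\qquad \delta=\sum_{t=0}^{T-1}\delta_t,\qquad \bar w=\max_{0\le t<T}\|\bar W_{t-1}\|_F,$$
$$H_t^o=H_t(\sigma^*(t),K^o_{t+1}),\qquad H_t^\sigma=H_t(\sigma^*(t),K_{t+1}(\sigma)).$$
The two growth rates are
$$\lambda=\max_{0\le t\le T-2}\|A_{t+1}\|^2\|H_t^o\|^2,\qquad \hat\lambda=\max_{0\le t\le T-2}\|A_{t+1}\|^2\|H_t^o\|\,\|H_t^\sigma\|,$$
where an empty maximum is zero. Finally, let
$$E(\ell)=\bar w\sum_{t=0}^{T-1}(1+\ell+\dots+\ell^t)\,\beta_t .$$

In this notation, [1, Theorem 7] claims that the Frobenius rule satisfies
$$J(\sigma)-J(\sigma^*)\le\epsilon:=E(\lambda)+\bar w\,\delta.\tag{4}$$
The prefactor in [1] is written $\|\bar W_{t-1}\|_F$ with $t$ free, and we read it as the maximum. The norm in $\lambda$ is not specified there. Our upper bounds use the spectral norm, so they remain true with the larger Frobenius norm. The counterexample covers both readings.

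Both corrected bounds rest on the following classical identity [6, Sec. 2].

**Lemma 2.** *Let $V\succeq0$ and $M,M'\succ0$. Put $g(M)=(M^{-1}+V)^{-1}$, $\Delta=M-M'$, $H=(I+MV)^{-1}$ and $H'=(I+M'V)^{-1}$. Then $S=VH$ satisfies $0\preceq S\preceq V$, and*
$$g(M)-g(M')=H\Delta H'^\top=H'(\Delta-\Delta S\Delta)H'^\top\preceq H'\Delta H'^\top.\tag{5}$$

*Proof.* The first equality follows from $g(M)-g(M')=g(M)M^{-1}\Delta M'^{-1}g(M')$. The second follows from $H'-H=H'\Delta VH$. Finally, $S=V^{1/2}(I+V^{1/2}MV^{1/2})^{-1}V^{1/2}$ lies between $0$ and $V$. ∎

**Theorem 3.** *For every instance of Problem 1, the output $\sigma$ of Algorithm 1 satisfies the following.*

*(a) Under the one-sided rule, $J(\sigma)-J(\sigma^*)\le E(\lambda)$. In particular, (4) holds.*

*(b) Under the Frobenius rule, $J(\sigma)-J(\sigma^*)\le E(\hat\lambda)$.*

*Proof.* Put $D_t=K_{t|t+1}(\sigma)-K^o_{t|t+1}$, $\eta_t=d(D_t)$ and $\eta_T=0$. We show that
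$$\eta_t\le\ell\,\eta_{t+1}+\beta_t,\tag{6}$$
with $\ell=\lambda$ in (a) and $\ell=\hat\lambda$ in (b).

The actuator $\sigma^*(t)$ is a candidate in (3). Its error at $t=T-1$ is $C_{T-1}$, which gives (6) there. For $t\le T-2$ we have $K_{t+1}(\sigma)-K^o_{t+1}=A_{t+1}^\top D_{t+1}A_{t+1}$, so by (5) its error is
$$X_t=H_t^\sigma A_{t+1}^\top D_{t+1}A_{t+1}(H_t^o)^\top+C_t ,$$
and $\eta_t\le d(X_t)$. In (b), taking Frobenius norms gives (6). In (a), choose $Z\succeq D_{t+1}$ with $\|Z\|_F=\eta_{t+1}$. The inequality in (5) gives
$$X_t\preceq H_t^oA_{t+1}^\top ZA_{t+1}(H_t^o)^\top+C_t .$$
The right side has Frobenius norm at most $\lambda\eta_{t+1}+\beta_t$, which again gives (6).

Under either rule, $D_t$ lies below a symmetric matrix of Frobenius norm $\eta_t$. Since $\bar W_{t-1}\succeq0$, it follows that $\operatorname{tr}(D_t\bar W_{t-1})\le\bar w\eta_t$. Lemma 1, (2) and (6) now yield
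$$J(\sigma)-J(\sigma^*)\le J(\sigma)-J(\theta^*)\le\bar w\sum_{t=0}^{T-1}\eta_t\le\bar w\sum_{t=0}^{T-1}\sum_{s=t}^{T-1}\ell^{s-t}\beta_s=E(\ell).\tag{7}$$
∎

**Remark 4.** The proof in [1] uses the estimate $\|g(M)-g(M')\|_F\le\|H'\|^2\|M-M'\|_F$. For the scalars $V=1$, $M=1$, $M'=3$, it reads $1/4\le1/8$. Theorem 3(a) uses only the valid one-sided form of this estimate, and Theorem 3(b) uses the exact factorization. The same step appears in the proof of [2, Lemma 2]. That lemma has identity weights in the cost, and our counterexample does not decide it.

## IV. Discussion on the Original Bound

The bound (4) remains true for the unmodified algorithm in two situations. Let
$$\mu=\max_{0\le t\le T-2}\|A_{t+1}\|^2\|V_t(\sigma^*(t))\|.$$

**Corollary 5.** *Under the Frobenius rule, (4) holds if either of the following conditions is met.*

*(a) $\|H_t^\sigma\|\le\|H_t^o\|$ for all $t\le T-2$. This is the case if all $A_t,Q_t,V_t(j)$ are diagonal and every $V_t(j)$ is singular.*

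*(b) $\mu\delta\le(1+2\lambda)^{-3T}$.*

*Proof.* In (a) we have $\hat\lambda\le\lambda$, so Theorem 3(b) applies. In the diagonal case, both norms equal one.

For (b), put $\Lambda=1+2\lambda$, so that $\sum_{j<T}(2\lambda)^j\le\Lambda^{T-1}$. Set $\delta_T=0$. Apply the second equality in (5) along $\sigma^*$ and along $\sigma$, using (3) for the latter. This gives
$$\beta_t\le\delta_t+\lambda\delta_{t+1}(1+\mu\delta_{t+1}),\qquad \eta_t\le\beta_t+\lambda\eta_{t+1}(1+\mu\eta_{t+1}).\tag{8}$$
Since $\mu\delta\le1$, the first inequality gives $\sum_t\beta_t\le\Lambda\delta$. The numbers $b_t=\sum_{s=t}^{T-1}(2\lambda)^{s-t}\beta_s$ therefore sum to at most $\Lambda^T\delta$, and so $\mu b_t\le1$. By backward induction, the second inequality gives $\eta_t\le b_t$.

Now repeat (7) with $\ell=\lambda$ and with $\beta_t+\lambda\mu\eta_{t+1}^2$ in place of $\beta_t$. The bound increases by at most
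$$\bar w\,\Lambda^{T-1}\lambda\mu(\Lambda^T\delta)^2\le\bar w\,\Lambda^{3T}\mu\delta^2\le\bar w\delta .$$
∎

## V. Counterexample

The Frobenius rule penalizes a Riccati matrix for lying below the reference, although a smaller matrix never increases the cost. In the following example, the rule offsets such an undershoot by selecting a strictly dominated actuator.

Let $n=N=T=2$, $k\ge300$ and $\omega=1/(2k)$. For all $t$ and $j$, take
$$A_t=kI,\qquad Q_t=R_t(j)=I,\qquad W_t=k^{-2}\operatorname{diag}(\omega,1).$$
Let $B_t(j)=V_t(j)^{1/2}$, where
$$V_0(1)=I,\qquad V_0(2)=\operatorname{diag}\big(\tfrac12,\tfrac45\big),$$
$$I+V_1(1)=\operatorname{diag}\big(\tfrac k3,\ k+\tfrac13\big),\qquad I+V_1(2)=\operatorname{diag}\big(k^2+k,\ \tfrac k2\big).$$
Then $\bar W_{-1}=\bar W_0=\operatorname{diag}(\omega,1)\succ0$, so the prefactor in (4) does not depend on $t$.

**Theorem 6.** *For this instance, $\theta^*$, the reference trajectory and $\sigma^*$ are unique, and the Frobenius rule meets no ties. Its output satisfies*
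$$J(\sigma)-J(\sigma^*)>0.24,\qquad\text{whereas}\qquad\epsilon<69/k\le0.23 .$$
*This remains true if $\lambda$ is formed with Frobenius norms and its maximum includes $t=T-1$, with $A_2=kI$. Hence (4) is false, and it stays false if $\epsilon$ is multiplied by any universal constant.*

*Proof.* We write a schedule as the pair $(\sigma(0),\sigma(1))$.

*Step 1: the relaxation.* We have $V_0(1)\succ V_0(2)$, and the choice at time $0$ affects only the term $K_{0|1}$ in the last sum of (2). Thus $\theta^*$ and $\sigma^*$ both use only actuator 1 at time $0$. Fix this choice and write $I+V_1(\theta)=\operatorname{diag}(p,q)$. Then
$$K_{1|2}=\operatorname{diag}\Big(\frac1p,\frac1q\Big),\qquad K_1=I+k^2K_{1|2},\qquad K_{0|1}=I-(I+K_1)^{-1}.$$
Consequently
$$J-r=\omega f(p)+f(q),\qquad f(x)=\frac1x+\frac12+\frac{k^2}{2(k^2+2x)}.$$

Both actuators at time $1$, and hence all their mixtures, satisfy $\omega p+q=k+\tfrac12=(1+\omega)k$. Since $f$ is strictly convex, Jensen's inequality gives $J-r\ge(1+\omega)f(k)$, with equality only at $p=q=k$. This point is attained by exactly one mixture, which puts weight $2/(3k+2)$ on actuator 2. By Lemma 1, the unique reference is
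$$K^o_{1|2}=\frac1kI,\qquad K_1^o=(k+1)I,\qquad K^o_{0|1}=\frac{k+1}{k+2}I .$$

*Step 2: the optimal schedule.* The function $f(x)-1/x$ is decreasing and takes values in $(\tfrac12,1)$. Hence
$$f(\tfrac k2)-f(k+\tfrac13)>\tfrac1k,\qquad f(\tfrac k3)-f(k^2+k)<\tfrac3k+\tfrac12<1.$$
It follows that $J(1,2)-J(1,1)>1/k-\omega>0$, so $\sigma^*=(1,1)$.

*Step 3: the algorithm.* At time $1$, the errors of actuators 1 and 2 are, respectively,
$$\operatorname{diag}\Big(\frac2k,\ -\frac1{k(3k+1)}\Big),\qquad \operatorname{diag}\Big(-\frac1{k+1},\ \frac1k\Big).\tag{9}$$
The first has Frobenius norm above $2/k$ and the second below $\sqrt2/k$. Thus $\sigma(1)=2$ and
$$K_1(\sigma)=\operatorname{diag}\Big(\frac{2k+1}{k+1},\ 2k+1\Big).$$

At time $0$, the candidates $M(i)=g_0(i,K_1(\sigma))$ are
$$M(1)=\operatorname{diag}\Big(\frac{2k+1}{3k+2},\ \frac{2k+1}{2k+2}\Big),\qquad M(2)=\operatorname{diag}\Big(\frac{4k+2}{4k+3},\ \frac{10k+5}{8k+9}\Big).$$
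The diagonal entries of $K^o_{0|1}$ and the entry $M(2)_{11}$ lie in $(0.99,1)$. Moreover, $M(1)_{11}<2/3$, $M(1)_{22}<1$ and $1.24<M(2)_{22}<1.25$. Therefore
$$\|M(1)-K^o_{0|1}\|_F>0.32,\qquad\|M(2)-K^o_{0|1}\|_F<0.27,$$
and $\sigma(0)=2$. By Step 2,
$$J(\sigma)-J(\sigma^*)>J(2,2)-J(1,2)=\operatorname{tr}\big((M(2)-M(1))\bar W_{-1}\big)>0.24 .$$

*Step 4: the claimed bound.* Step 1 gives $\beta_0=0$, and (9) gives $\beta_1=\delta_1<3/k$. The diagonal entries of $K_1(\sigma^*)$ and $K_1^o$ exceed $k$. Those of $K_{0|1}(\sigma^*)$ and $K^o_{0|1}$ therefore lie in $(1-1/k,1)$, so $\delta_0<2/k$. Also $\bar w<1.01$, and
$$H_0^o=\frac1{k+2}I,\qquad H_1^o=\operatorname{diag}\Big(\frac3k,\ \frac3{3k+1}\Big).$$
Thus $\|A_{t+1}\|_F^2\|H_t^o\|_F^2<2k^2\cdot10/k^2=20$ for $t=0,1$, and $\lambda<20$ under every reading in the statement. We conclude that
$$\epsilon=\bar w\big((1+\lambda)\beta_1+\delta_0+\delta_1\big)<1.01\cdot\frac{63+2+3}{k}<\frac{69}{k}.$$
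Letting $k\to\infty$ proves the last assertion. ∎

**Remark 7.** In this example, with spectral norms,
$$\lambda=\frac{k^2}{(k+2)^2}<1,\qquad \hat\lambda=\frac{k^2(k+1)}{(k+2)(3k+2)}\sim\frac k3 .$$
As $k\to\infty$, the loss of the Frobenius rule tends to $1/4$ and the corrected bound $E(\hat\lambda)$ tends to $2/3$. The corrected bound thus has the right order on this family. By Theorem 3(a), the one-sided rule loses less than $7/k$ on the same instances.

## VI. Conclusions

The suboptimality bound of [1, Theorem 7] does not hold in general. It becomes true, without its second sum, if the algorithm tracks only the positive part of the error, or if the algorithm is kept and $\lambda$ is replaced by $\hat\lambda$. Both statements follow from one Riccati identity and one scalar recursion. The original statement also holds under either condition of Corollary 5.
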